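\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\spa}{\textsc{spa}}
\newcommand{\ex}{\mathrm{ex}}

\begin{document}
\title{\bf Cost encodings of profile-based optimal matchings in the Student/Project Allocation problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Greedy and generous maximum matchings in the \emph{Student/Project Allocation problem} (\spa) can be found by a minimum cost flow algorithm, but the usual costs are exponential in the maximum rank $R$. We determine how far these costs can be reduced. We let them depend on the entire instance except for the upper quota of one lecturer, which is only known to lie in a fixed finite set $Q$. Let $n$ be the total number of students, projects and lecturers. If $Q$ is covered by two pairs of consecutive integers, then integer costs of magnitude $O(n)$ always suffice. For every other $Q$, for example $\{1,3,5\}$, the magnitude required in the worst case is $(\Theta(n/R))^{R-2}$, for all $R$ from $3$ up to a constant fraction of $n$. We then turn to real costs that are subject to rounding. For $Q=\{1,4,7,12\}$ and $R$ from $5$ up to a constant fraction of $n$, we construct instances in which every choice of real costs is made incorrect by relative errors of size $2^{-\Omega(R\log(n/R))}$. Both lower bounds hold even if preferences are strict and each lecturer offers one project.
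\end{abstract}

\section{Introduction}
The \emph{Student/Project Allocation problem} (\spa) asks for an assignment of students to projects that respects an upper quota for each project and for each lecturer. When only the students have preferences, a matching is often judged by its \emph{profile}, which records how many students receive a project of each rank. Among the matchings of maximum size, a \emph{greedy} one has as many first choices as possible, then as many second choices, and so on. A \emph{generous} one has as few choices of the worst rank $R$ as possible, then as few of rank $R-1$, and so on.

\subsection{Profiles and exponentially large costs}
Both criteria can be handed to a minimum cost maximum flow solver. With $n_1$ students, a pair of rank $r$ is given the cost $n_1^{R-1}-n_1^{R-r}$ in the greedy case and $n_1^{r-1}$ in the generous case. Kwanashie, Irving, Manlove and Sng \cite{KIMS} showed experimentally that these costs defeat integer and floating-point machine arithmetic on quite small instances. This is the motivation for their augmenting path algorithms, which compute with vectors of length $R$ in place of numbers. Other algorithms for profile-based criteria also avoid arithmetic on large costs \cite{IKMMP,Mic,HKMM,CM}.

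The evidence in \cite{KIMS} concerns two particular cost functions. It leaves open whether better costs exist, perhaps tailored to the preference lists. For this question to make sense, something must be hidden from whoever chooses the costs. Otherwise she could give cost $0$ to the pairs of an optimal matching and cost $1$ to the rest. We hide a single number, the upper quota of one lecturer, and we reveal a fixed finite set $Q$ that contains it. A lower bound in this model applies to every rule that assigns costs without reading the quotas, including every rule based on ranks.

\subsection{Other reweighting problems}
Frank and Tardos \cite{FT} showed that any linear objective on $0$--$1$ vectors has an equivalent one with polynomially many bits. The closest lower bounds that we know of concern shortest paths. Bernstein, Bodwin and Wein \cite{BBW} constructed $n$-node graphs in which preserving the shortest paths between all pairs of nodes forces a ratio of $2^{\Omega(n)}$ between edge weights. Wang and Wein \cite{WW} proved a $2^{\Omega(n)}$ bound for integer weights in acyclic digraphs. We use the amplification principle of \cite{BBW}: some arcs must be long because one optimal solution avoids them, and another optimal solution traverses them in series. In \cite{BBW} each round of amplification uses new optimal solutions. Here the same three solutions must serve every round, and each round may consume only one rank.

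The threshold that we find has a geometric analogue. Two directed paths on a common vertex set have a monotone simultaneous embedding on a grid of linear width, whereas Aichholzer et al.\ \cite{AHLMPV} showed that three paths may need an exponential grid. None of these results concerns profiles or quotas, and we know of no earlier lower bound for tailored costs in profile-based matching.

\subsection{Our contribution}
Section \ref{defs} defines the model. There $n$ is the total number of students, projects and lecturers, and $Q$ is called \emph{wide} if it has three elements that differ pairwise by at least $2$. Section \ref{reduction} converts flow networks into \spa\ instances. In Section \ref{wide} we prove that, for each fixed wide $Q$, the worst-case magnitude of the best integer costs is $(\Theta(n/R))^{R-2}$ whenever $3\le R\le\kappa n$, where $\kappa>0$ depends on $Q$. Thus for fixed $R$ the costs in \cite{KIMS} can be improved by a factor of order $n$ and no more. In Section \ref{narrow} we show that costs of magnitude $O(n)$ suffice for every $Q$ that is not wide. So $\{1,2,3,4\}$ and $\{1,2,99,100\}$ admit small costs, while $\{1,3,5\}$ does not. In Section \ref{float} we allow real costs of unlimited magnitude. For $Q=\{1,4,7,12\}$ and $5\le R\le\kappa n$, we show that $\Theta(R\log(n/R))$ bits of relative precision are necessary and sufficient against worst-case rounding. Section \ref{conclusion} lists open problems. All of our bounds concern the size of the costs, rather than the running time of arbitrary algorithms.

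\section{Preliminary definitions}
\label{defs}
An instance of \spa\ has students, projects and lecturers. Every project is offered by one lecturer, and every project and lecturer has an upper quota. There are no lower quotas. Each student lists her acceptable projects in order of preference, possibly with ties. The \emph{rank} of an acceptable pair $(s,p)$ is one more than the number of projects that $s$ prefers to $p$, and all ranks are at most $R$. A \emph{matching} is a set of acceptable pairs that contains each student at most once and respects all quotas. The \emph{size} of an instance is its total number of students, projects and lecturers.

We fix one of the two criteria, greedy or generous; every result holds for both. A matching is \emph{optimal} if it is a maximum matching that is best under this criterion. For $1\le j\le R-1$, put $r(j)=R-j$ in the greedy case and $r(j)=j$ in the generous case. Let $N_j(M)$ count the pairs of $M$ whose rank exceeds $r(j)$. Among matchings of equal cardinality, the criterion minimises $(N_{R-1},\dots,N_1)$ lexicographically. Equivalently, it minimises
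\[
\lambda(M)=\sum_{j=1}^{R-1}K^{j-1}N_j(M),
\]
where $K$ is any integer larger than the number of students. We write $T=K^{R-2}$.

An \emph{open instance} $I$ is an instance in which the quota of one lecturer $l^*$ is unspecified. Setting that quota to $d$ gives the instance $I[d]$. A \emph{cost function} $w$ assigns a real number to each acceptable pair, and $w(M)$ is the total over $M$. Throughout, $Q$ is a non-empty finite set of positive integers. We call $w$ \emph{valid for $Q$} if, for each $d\in Q$, every maximum matching of $I[d]$ of least cost is optimal. Let $W_Q(n,R)$ be the least $W$ such that every open instance of size at most $n$, with ranks at most $R$, has an integer cost function that is valid for $Q$ and satisfies $\max|w|\le W$.

In the flow network $N(I)$ of \cite{KIMS}, a pair $(s,p)$ corresponds to a path from the source $v_s$ through $s$, $p$ and the lecturer of $p$ to the sink $v_t$. The quotas are the capacities of the last two arcs. Costs on all four arcs can be collected on the pair, so allowing them would change our bounds on $W_Q$ by a factor of at most $4$.

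Our constructions start from simpler objects. A \emph{network} is a directed multigraph, without loops or isolated nodes, with a source $\sigma$ and a sink $\tau$. For an arc set $X$, the \emph{excess} $\ex_X(v)$ is the number of arcs of $X$ entering $v$ minus the number leaving $v$. A \emph{flow of value $k$} is an arc set with excess $k$ at $\tau$ and excess $0$ outside $\{\sigma,\tau\}$. The value may be negative. Given arc lengths $c$, a flow is \emph{shortest} if no flow of the same value has smaller total length.

For a function $\pi$ on the nodes and an arc $e=(u,v)$, write $\pi(e)=\pi(v)-\pi(u)$. We call $\pi$ a \emph{certificate} for an arc set $F$ if
\[
c(e)\le\pi(e)\quad(e\in F),\qquad c(e)\ge\pi(e)\quad(e\notin F).
\]
By the reduced cost optimality conditions \cite[Chapter 9]{AMO}, a flow is shortest if and only if it has a certificate. If it has a \emph{strict} certificate, in which all the inequalities are strict, then it is the unique shortest flow of its value. To \emph{normalise by $\pi$} is to replace $c(e)$ by $c(e)-\pi(e)$ and to subtract $\pi$ from every certificate. This preserves the lengths of cycles, the differences between parallel arcs, and the differences between flows of equal value.

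\section{From networks to \spa\ instances}
\label{reduction}
Call a network $D$ \emph{ranked} if each arc has a length $\lambda(e)=\sum_{j=1}^{R-1}\gamma_j(e)K^{j-1}$, where the $\gamma_j(e)$ are integers that are independent of $K$ and not all zero. Put $\|e\|=\sum_j|\gamma_j(e)|$ and $\|D\|=\sum_e\|e\|$. We represent nodes by projects, and arcs by students who choose between two projects of consecutive ranks.

\begin{lemma}
\label{realise}
Let $D$ be a ranked network. Suppose that, for all large $K$, the flows $F_1,\dots,F_q$ $(q\ge2)$ are the unique shortest flows of values $k_1<\dots<k_q$. Let $d_1\ge\deg^+(\tau)+k_1$ be a positive integer and put $d_i=d_1+k_i-k_1$. Then there is an open instance $I$ of size $O(d_q\|D\|+R)$, with strict lists of length at most $R$ and one project per lecturer, that has the following properties.
\begin{enumerate}
\item Each $I[d_i]$ has a matching that assigns every student.
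\item Each arc $e$ has its own set of $\|e\|$ students, and each such student $s$ has two designated acceptable projects $p_s^+$ and $p_s^-$. For a cost function $w$, let $c_w(e)$ be the sum of $w(s,p_s^+)-w(s,p_s^-)$ over the students of $e$. If $w$ is valid for $\{d_1,\dots,d_q\}$, then each $F_i$ is the unique shortest flow of its value under $c_w$.
\end{enumerate}
\end{lemma}
\begin{proof}
Subdividing arcs does not change the set of flows. So we may assume that $D$ has $m=\|D\|$ arcs, each of length $\pm K^{j-1}$ for some $j$. Add a node $p_0$ and $k_q-k_1$ internally disjoint paths from $p_0$ to $\sigma$, called \emph{feeders}. Each feeder has $m+1$ arcs of length $-T$. Call the result $D'$.

\medskip\noindent{\bf The instance:}
Create \emph{dummy} projects $g_1,\dots,g_{R-2}$ of quota $1$. Each has an \emph{owner}, a student who lists only that project. Every node of $D'$ becomes a project. An arc $(u,v)$ of length $K^{j-1}$ becomes a student $s$ with the list
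\[
g_1\ \ \dots\ \ g_{r(j)-1}\ \ u\ \ v .
\]
If the length is $-K^{j-1}$, we exchange $u$ and $v$ in this list. In both cases put $p_s^-=u$ and $p_s^+=v$. Moving $s$ from $u$ to $v$ then changes $\lambda$ by the length of the arc. Add $d_1-\deg^+(\tau)-k_1$ students who list only $\tau$; this number is at most $d_1$.

Project $\tau$ has quota $d_q$ and is offered by $l^*$. Project $\sigma$ has quota $\deg^+(\sigma)-k_1$, and any other node $v$ has quota $\deg^+(v)$. Each project other than $\tau$ has its own lecturer, with the same quota as the project. The size bound is immediate.

If all students are assigned, then the owners fill the dummy projects. Such a matching is described by the set $X$ of arcs whose students are at the head. Its value of $\lambda$ is $\lambda(X)$ plus a constant, and the quotas of $I[d_i]$ say exactly that
\[
\ex_X(\tau)\le k_i,\qquad \ex_X(\sigma)\le-k_1,\qquad \ex_X(v)\le0\ \text{ for all other }v.
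\]
Call $X$ \emph{full} if equality holds at every node except possibly $p_0$. The full sets are precisely the unions of a flow of value $k_i$ in $D$ with $k_i-k_1$ feeders. Such sets exist, which proves the first property.

\medskip\noindent{\bf Optimal matchings are full:}
Suppose that $X$ satisfies the quotas but is not full, and let $X^*$ be full. Take the arcs of $X^*\setminus X$ together with the reverses of the arcs of $X\setminus X^*$. This digraph has non-negative excess outside $p_0$, and positive excess at some node $z$. Hence it contains a simple path $P$ from $p_0$ to $z$. Switching $X$ along $P$ increases only the excess at $z$, by one, so the quotas still hold.

The path $P$ starts along a feeder. If it stops before $\sigma$, then its length is negative. Otherwise it has at most $m$ arcs after $\sigma$, since it continues either inside $D$ or backwards inside one other feeder. Its length is then at most $-(m+1)T+mT<0$. In both cases $X$ is not optimal.

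All feeders have the same length. So the optimal matchings of $I[d_i]$ are exactly the sets $F_i\cup\Phi$, where $\Phi$ is a union of $k_i-k_1$ feeders. Now let $w$ be valid, and let $F_i\cup\Phi$ be a maximum matching of least cost. If $F\ne F_i$ is a flow of value $k_i$, then $F\cup\Phi$ is a maximum matching that is not optimal, so it costs strictly more. Thus $c_w(F)>c_w(F_i)$.
\end{proof}

\section{Three separated quotas}
\label{wide}
We construct a ranked network $H$ in which three shortest flows force large lengths. Its parameters are integers $t,k^+,k^-\ge2$ and $h$, where $2\le h\le R-1$. Apart from $\sigma$ and $\tau$, its nodes form $h$ \emph{blocks}.

Block $1$ has nodes $z_0,\dots,z_t$. There are two parallel arcs from $z_{i-1}$ to $z_i$ for each $i$: a \emph{short arc} and a \emph{rung of level $1$}. Let $S_1$ be the path of short arcs and $Z_1$ the path of rungs. Put $a_1=z_0$ and $b_1=z_t$.

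For $2\le j\le h$, block $j$ has nodes $x^j_1,\dots,x^j_t,y^j_1,\dots,y^j_t$. Put $a_j=x^j_1$ and $b_j=y^j_t$. The block contains the path
\[
Z_j:\quad x^j_1\to y^j_1\to x^j_2\to y^j_2\to\dots\to x^j_t\to y^j_t,
\]
whose $t$ arcs $(x^j_i,y^j_i)$ are the \emph{rungs of level $j$}. It also contains two \emph{rails}, $x^j_t\to\dots\to x^j_1$ and $y^j_t\to\dots\to y^j_1$. We add the arcs $\alpha_j=(a_j,a_{j-1})$ and $\beta_j=(b_{j-1},b_j)$, and obtain the path
\[
S_j:\quad x^j_t\to\dots\to x^j_1\xrightarrow{\ \alpha_j\ }Z_{j-1}\xrightarrow{\ \beta_j\ }y^j_t\to\dots\to y^j_1 .
\]
This path visits every node of blocks $j-1$ and $j$. We also put $S_{h+1}=Z_h$. The remaining arcs are introduced by the following four paths (see Figure \ref{example}).
\begin{enumerate}
\item The \emph{blue snake} goes from $\sigma$ through the $S_j$ with $j$ even, in increasing order, to $\tau$. Consecutive pieces are joined by new arcs.
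\item The \emph{red snake} goes from $\tau$ through the $S_j$ with $j$ odd, in decreasing order, to $\sigma$. Consecutive pieces are joined by new arcs.
\item The \emph{blue spine} takes a new arc $(\sigma,a_1)$, follows $S_1$, visits $b_2,\dots,b_h$, and ends with a new arc $(b_h,\tau)$. From $b_{j-1}$ to $b_j$ it uses $\beta_j$ if $j$ is odd, and a new parallel copy of $\beta_j$ if $j$ is even.
\item The \emph{red spine} takes a new arc $(\tau,a_h)$, visits $a_{h-1},\dots,a_1$, and ends with a new arc $(a_1,\sigma)$. From $a_j$ to $a_{j-1}$ it uses $\alpha_j$ if $j$ is even, and a new parallel copy of $\alpha_j$ if $j$ is odd.
\end{enumerate}
An arc has the colour of each of these paths that contains it, so some arcs have both colours. Finally, add $k^+-2$ blue arcs $(\sigma,\tau)$ and $k^--2$ red arcs $(\tau,\sigma)$. Paths of the same colour are arc-disjoint. Hence the blue arcs form a flow $F^+$ of value $k^+$, and the red arcs form a flow $F^-$ of value $-k^-$. Rungs of odd level are blue only, and rungs of even level are red only.

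Rungs of level $1$ have length $2$, and rungs of level $j\ge2$ have length $K^{j-1}$. All other arcs have length $1$. Thus $\|H\|=O(ht+k^++k^-)$.

\begin{figure}[t]
\begin{align*}
&\text{blue snake:}&&\sigma\ \ x^2_2\ \ x^2_1\ \ z_0\ \ z_1\ \ z_2\ \ y^2_2\ \ y^2_1\ \ x^3_1\ \ y^3_1\ \ x^3_2\ \ y^3_2\ \ \tau\\
&\text{blue spine:}&&\sigma\ \ z_0\ \ z_1\ \ z_2\ \ y^2_2\ \ y^3_2\ \ \tau\\
&\text{red snake:}&&\tau\ \ x^3_2\ \ x^3_1\ \ x^2_1\ \ y^2_1\ \ x^2_2\ \ y^2_2\ \ y^3_2\ \ y^3_1\ \ z_0\ \ z_1\ \ z_2\ \ \sigma\\
&\text{red spine:}&&\tau\ \ x^3_1\ \ x^2_1\ \ z_0\ \ \sigma
\end{align*}
\caption{The four paths of $H$ for $h=3$ and $t=2$}
\label{example}
\end{figure}

Each snake visits every node, and so defines an order on the nodes. We first describe how the other arcs lie in this order.

\begin{lemma}
\label{order}
Fix a colour $\chi$, and order the nodes along the snake of that colour.
\begin{enumerate}
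\item[(a)] Every arc that has colour $\chi$ runs forwards.
\item[(b)] Every arc that lacks colour $\chi$ runs backwards, unless it is a rung.
\item[(c)] If the rungs of level $j$ lack colour $\chi$, then the nodes of blocks $j+1,\dots,h$ either all precede or all follow the nodes of blocks $1,\dots,j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call an index $j$ \emph{active} if $S_j$ is part of the chosen snake. The snake covers the blocks in groups $\{j-1,j\}\cap\{1,\dots,h\}$ with $j$ active. It takes the groups in increasing order if it is blue, and in decreasing order if it is red. Rungs of level $j$ belong to $S_{j+1}$, so they lack colour $\chi$ exactly when $j$ is active. This gives (c).

For arcs at $\sigma$ or $\tau$, both (a) and (b) are clear. Short arcs run forwards in both orders. Consider the step of the spine of colour $\chi$ between blocks $j-1$ and $j$. If $j$ is active, it is parallel to an arc of the snake. Otherwise it leads from one group to the next. This proves (a).

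Four kinds of arc remain to be checked for (b).
\begin{itemize}
\item An arc $(y^j_i,x^j_{i+1})$ with $j$ active. The snake visits all the $x$-nodes of block $j$ before its $y$-nodes.
\item A rail arc of block $j$ with $j$ not active. The snake traverses this block along $Z_j$, against the direction of both rails.
\item One of $\alpha_j,\beta_j$, or its copy, with $j$ not active. Blocks $j-1$ and $j$ lie in different groups, and the arc joins them in the direction opposite to the spine of colour $\chi$.
\item An arc of the other snake joining $S_i$ and $S_{i+2}$. If $i+2\le h$, it joins blocks $i$ and $i+2$ against the order of the groups. If $i+2=h+1$, it goes from block $h-1$ to $a_h$, or from $b_h$ to block $h-1$. In this case $h$ is active, and $S_h$ visits $a_h$ before block $h-1$ and $b_h$ after it.
\end{itemize}
In each case the arc runs backwards.
\end{proof}

\begin{lemma}
\label{unique}
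For all large $K$, the flows $F^-$, $\emptyset$ and $F^+$ are the unique shortest flows of their values in $H$.
\end{lemma}
\begin{proof}
All lengths are positive, which settles the case of $\emptyset$. Let $F^\chi$ be the flow of colour $\chi$, and let $F\ne F^\chi$ be a flow of the same value $\pm k$, where $k>0$. A \emph{cut} splits the order of Lemma \ref{order} into a non-empty prefix and a non-empty suffix. By (a), exactly $k$ arcs of colour $\chi$ cross each cut. The net number of arcs of $F$ crossing it forwards is also $k$.

Call a rung \emph{foreign} if it lacks colour $\chi$. Call a cut \emph{clean} if no foreign rung of $F$ crosses it. By (b), the arcs of $F$ that cross a clean cut forwards all have colour $\chi$. Therefore $F$ agrees with $F^\chi$ on every arc that crosses a clean cut in either direction. Since $F\ne F^\chi$, the flow $F$ contains a foreign rung. Let $j$ be the highest level of such a rung.

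Suppose that $j\ge2$. By (c), every rung of level above $j$ crosses a clean cut, so the two flows contain the same rungs above level $j$. Moreover $F$ has a rung of level $j$ and $F^\chi$ has none. Hence $\lambda(F)-\lambda(F^\chi)\ge K^{j-1}-\|H\|K^{j-2}>0$.

Suppose that $j=1$. Then $\chi$ is red, and the order ends with $z_0,\dots,z_t,\sigma$. Every cut is clean, except possibly those between $z_{i-1}$ and $z_i$. So $F$ agrees with $F^-$ on all arcs that are not inside block $1$. Counting across the remaining cuts shows that $F$ has exactly one arc from each parallel pair in block $1$. At least one of these is a rung, whereas $F^-$ uses only short arcs there. Again $F$ is longer.
\end{proof}

We now discard the lengths $\lambda$ and consider any other lengths under which the three flows are shortest. After normalising by a certificate for $\emptyset$, such lengths are non-negative.

\begin{lemma}
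\label{amplify}
Let $c$ be non-negative lengths on $H$, under which $\varphi$ is a certificate for $F^+$ and $\psi$ is a certificate for $F^-$. Put $\pi_j=\varphi$ for odd $j$ and $\pi_j=\psi$ for even $j$, and let $L_j=\pi_j(b_j)-\pi_j(a_j)$. Then $L_1\ge c(Z_1)$. For $2\le j\le h$, every rung of level $j$ has length at least $L_{j-1}$, and $L_j\ge tL_{j-1}$.
\end{lemma}
\begin{proof}
The path $Z_j$ lies in the flow certified by $\pi_j$. Summing the certificate inequalities along it gives $L_j\ge c(Z_j)$.

Let $j\ge2$. The path $S_j$ lies in the flow certified by $\pi_{j-1}$. As $c\ge0$, the function $\pi_{j-1}$ is non-decreasing along $S_j$. A rung $e$ of level $j$ starts on $S_j$ before $a_{j-1}$ and ends on $S_j$ after $b_{j-1}$. It does not belong to that flow, so $c(e)\ge\pi_{j-1}(e)\ge L_{j-1}$. Since $Z_j$ contains $t$ such rungs, $c(Z_j)\ge tL_{j-1}$.
\end{proof}

\begin{lemma}
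\label{lower}
Let $Q$ be wide, $R\ge3$ and $t\ge2$. There is an open instance of size at most $C_QtR$, where $C_Q$ depends only on $Q$, in which every integer cost function $w$ that is valid for $Q$ has $\max|w|\ge t^{R-2}/6$. Its lists are strict and have length at most $R$, and each lecturer offers one project.
\end{lemma}
\begin{proof}
Choose $d_1,d_2,d_3\in Q$ such that $k^-=d_2-d_1$ and $k^+=d_3-d_2$ are at least $2$. Build $H$ with $h=R-1$. Since $\deg^+(\tau)=k^-$, Lemmas \ref{realise} and \ref{unique} give an open instance of the stated size in which the quotas $d_1,d_2,d_3$ correspond to $F^-,\emptyset,F^+$.

Let $w$ be integral and valid. Then these three flows are uniquely shortest under the integer lengths $c_w$. Normalise by a certificate for $\emptyset$, obtaining lengths $c\ge0$. Replacing a short arc of $F^-$ by the parallel rung gives another flow of the same value. So the rung is longer than the short arc by at least $1$, under $c_w$ and hence under $c$. It follows that $c(Z_1)\ge t$.

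By Lemma \ref{amplify}, each rung of level $h$ has length at least $t^{h-1}=t^{R-2}$ under $c$. The cycle $x^h_1\to y^h_1\to x^h_2\to x^h_1$ therefore has length at least $t^{R-2}$, under $c$ and hence under $c_w$. Each of its arcs is represented by one student, so this length is a signed sum of six values of $w$.
\end{proof}

The next lemma shows that this construction is essentially the worst possible.

\begin{lemma}
\label{upper}
For every $Q$ and $R\ge3$, we have $W_Q(n,R)\le2\bigl(1+|Q|n/(R-2)\bigr)^{R-2}$.
\end{lemma}
\begin{proof}
Fix an optimal matching $M_d$ of $I[d]$ for each $d\in Q$, and let $U$ be their union. In the generous case, put $\theta=1$ and say that a pair of rank $r$ has \emph{class} $r-1$. In the greedy case, put $\theta=-1$ and say that it has class $R-r$. Let $m_j$ count the pairs of class $j$ in $U$. Define $\omega_0=0$ and
\[
\omega_j=\prod_{1\le i<j}(m_i+1)=1+\sum_{1\le i<j}m_i\omega_i\qquad(1\le j\le R-1),
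\]
and put $B=\omega_{R-1}$. A pair of class $j$ in $U$ gets the cost $\theta\omega_j$, and a pair outside $U$ gets the cost $2B$. As $|U|\le|Q|n$, the inequality of arithmetic and geometric means bounds $2B$ as required.

Let $M$ be a maximum matching of $I[d]$ that is not optimal. We show that $w(M)>w(M_d)$. Suppose first that $M\subseteq U$, and let $j\ge1$ be the highest class in which $M$ and $M_d$ have different numbers of pairs. This class contributes at least $\omega_j$ to $w(M)-w(M_d)$, and the lower classes contribute at least $-(\omega_j-1)$.

Now suppose that $M\not\subseteq U$. Let $w_0$ equal $\theta B$ on all pairs of class $R-1$, and $0$ on all other pairs. Optimality of $M_d$ gives $w_0(M)\ge w_0(M_d)$. Outside $U$ we have $w-w_0\ge B$, while the sum of $|w-w_0|$ over $U$ is $B-1$. Hence $w(M)-w(M_d)\ge B-(B-1)>0$.
\end{proof}

Put $\kappa=1/(12C_Q)$ and $t=\lfloor n/(C_QR)\rfloor$. If $3\le R\le\kappa n$, then $t\ge2$ and $t/6\ge\kappa n/R$. Lemmas \ref{lower} and \ref{upper} now give our main result.

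\begin{theorem}
\label{main}
For every wide set $Q$ there is a constant $\kappa>0$ such that, whenever $3\le R\le\kappa n$,
\[
\left(\frac{\kappa n}{R}\right)^{R-2}\le W_Q(n,R)\le\left(\frac{8|Q|n}{R}\right)^{R-2}.
\]
\end{theorem}

The algorithms of \cite{KIMS} pass through an \emph{optimal $k$-matching} for each $k$, that is, a matching that is best under the criterion among those of cardinality $k$. Even four consecutive augmentations cannot in general be reproduced with one small cost function.

\begin{corollary}
\label{sizes}
For $R\ge3$ and $t\ge2$, there are an integer $k$ and a \spa\ instance of size $O(tR)$, with strict lists of length at most $R$, that have the following property. Let $w$ be an integer cost function such that, for $j\in\{0,2,4\}$, every cheapest matching of cardinality $k+j$ is an optimal $(k+j)$-matching. Then $\max|w|\ge t^{R-2}/6$.
\end{corollary}
\begin{proof}
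Let $I$ be the instance of Lemma \ref{lower} for $Q=\{1,3,5\}$, and let $m$ be one more than its number of students. Add four \emph{chains} to $I[5]$. A chain has new projects $p_1,\dots,p_m$, each of quota $1$ and with its own lecturer of quota $1$, and new students $s_0,\dots,s_m$. Put $p_{m+1}=\tau$ and $r=r(R-1)$. Student $s_0$ lists only $p_1$, and each other $s_i$ lists $g_1,\dots,g_{r-1},p_i,p_{i+1}$. Let $k+4$ be the total number of students, and let $M$ be an optimal $(k+j)$-matching.

Call a chain \emph{complete} if all its students are assigned to projects other than dummies. Each $s_i$ is then at $p_{i+1}$, so the chain takes one place at $\tau$ and contributes $m$ to $N_{R-1}$. Charge each incomplete chain to an unassigned student: either one of its own, or the owner of a dummy that it occupies. These students are distinct, so at least $j$ chains are complete.

On the other hand, we may combine a maximum matching of $I[5-j]$ with $j$ complete chains, placing $s_i$ at $p_i$ for $i\ge1$ in the other chains. This has cardinality $k+j$ and $N_{R-1}<(j+1)m$. So $M$ has exactly $j$ complete chains, and every unassigned student has been charged. No incomplete chain occupies $\tau$: otherwise take the least $i$ such that each $s_{i'}$ with $i'\ge i$ is at $p_{i'+1}$, and improve $M$ by moving $s_i$ to the vacant project $p_i$.

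Thus the students of $I$ other than the owners are assigned as in a maximum matching of $I[5-j]$, and this part of $M$ can be replaced using any other such matching. Apply this to a cheapest $M$. Substituting a cheapest maximum matching of $I[5-j]$ keeps $M$ cheapest, hence optimal, so the substituted matching is optimal in $I[5-j]$. The restriction of $w$ to $I$ is therefore valid for $\{1,3,5\}$.
\end{proof}

\section{Two pairs of consecutive quotas}
\label{narrow}
If $Q$ is not wide, then $Q\subseteq\{a,a+1,b,b+1\}$ for some $a<b$. Indeed, take $a=\min Q$ and let $b$ be the least element of $Q$ above $a+1$, or $b=a+2$ if there is none. Two consecutive quotas can share one dual solution. Hence only two dual solutions are involved, and their difference can be compressed.

\begin{theorem}
\label{linear}
If $Q$ is not wide, then $W_Q(n,R)\le10n+15$ for all $n$ and $R$.
\end{theorem}
\begin{proof}
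Ignore the quota of $l^*$ for the moment, and let $x(M)$ be the number of students that $M$ assigns to $l^*$. Regard $\lambda$ as a cost function, subtract a large constant from every pair, and perturb the result slightly. This gives a cost function $\gamma$ under which all matchings have distinct costs, and the cheapest matching $M_d$ of each $I[d]$ is optimal.

\medskip\noindent{\bf Replacing quotas by tolls:}
Let $G(x)$ be the least value of $\gamma(M)$ subject to $x(M)=x$. By the integrality of network flows, this is the value of a linear program with $x$ on the right-hand side. So $G$ is convex. Let $x^*$ be its minimiser; then $x(M_d)=\min\{d,x^*\}$. For $i\in\{a,b\}$, put $\mu_i=G(i)-G(i+1)>0$ if $i<x^*$, and $\mu_i=0$ otherwise. Then $\mu_a\ge\mu_b\ge0$, and both $M_i$ and $M_{i+1}$ minimise $\gamma+\mu_ix$ over all matchings.

It suffices to find a small integer cost function $w$ and numbers $\nu_a,\nu_b$ such that $\nu_i$ has the sign of $\mu_i$, and $w+\nu_ix$ has the same minimisers as $\gamma+\mu_ix$. To see this, let $d\in\{i,i+1\}$. If $\mu_i=0$, then $M_d$ is the unique minimiser of $w$. If $\mu_i>0$, then $x(M_d)=d$, and every matching $M$ of $I[d]$ satisfies
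\[
w(M)\ge w(M_d)+\nu_i\bigl(d-x(M)\bigr)\ge w(M_d).
\]
Equality throughout forces $x(M)=d$ and $\gamma(M)=\gamma(M_d)$, so $M=M_d$. In both cases $M_d$ is the unique cheapest matching of $I[d]$ under $w$.

\medskip\noindent{\bf Compressing the dual solutions:}
Add an arc $(v_t,v_s)$ of capacity $n$ to $N(I)$, and remove both flow bounds from $e^*=(l^*,v_t)$. Matchings now correspond to integral circulations. Extend $\gamma$ by zero to the arcs that are not pairs. Let $\pi_i$ be optimal node potentials when $e^*$ has the cost $\mu_i$. Since $e^*$ has no bounds, $\pi_i(e^*)=\mu_i$. For $e\ne e^*$ put $\rho_i(e)=\gamma(e)-\pi_i(e)$. By complementary slackness, a circulation is cheapest exactly when it saturates the arcs with $\rho_i<0$ and avoids those with $\rho_i>0$. So the signs of $\rho_i$ determine the minimisers.

Let $\delta=\pi_a-\pi_b$, so that $\rho_a(e)=\rho_b(e)-\delta(e)$. Replace the distinct values of $\delta$ on the nodes, in increasing order, by $0,2,4,\dots$, and call the result $\delta'$. There are at most $n+2$ nodes. Hence $\delta'(e)$ is an even integer with the sign of $\delta(e)$, and $|\delta'(e)|\le2n+2$. For each $e\ne e^*$ we can therefore choose an integer $c(e)$, with $|c(e)|\le2n+3$, that compares with $0$ and $\delta'(e)$ exactly as $\rho_b(e)$ compares with $0$ and $\delta(e)$.

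Put $\nu_b=1$ if $\mu_b>0$, and $\nu_b=0$ otherwise. Put $c(e^*)=-\nu_b$ and $\nu_a=\nu_b+\delta'(e^*)$. As $\delta(e^*)=\mu_a-\mu_b\ge0$, the number $\nu_a$ has the sign of $\mu_a$. For the objective $c+\nu_bx$, the zero potential gives reduced costs with the signs of $\rho_b$. For $c+\nu_ax$, the potential $\delta'$ gives reduced costs with the signs of $\rho_a$. In both cases $e^*$ has reduced cost zero, so the minimisers are as required. Finally, let $w(s,p)$ be the sum of $c$ over the five arcs of the cycle that represents $(s,p)$. Then $\max|w|\le5(2n+3)$.
\end{proof}

\section{Floating-point costs}
\label{float}
Large magnitude need not trouble floating-point arithmetic, whose errors are relative. Call a real cost function $w$ \emph{$\varepsilon$-robust for $Q$} if every $w'$ that satisfies $|w'(s,p)-w(s,p)|\le\varepsilon|w(s,p)|$ on all pairs is valid for $Q$. This is the property needed if a solver is only guaranteed to be exact for some costs within relative error $\varepsilon$ of its input. We extend $H$ so that every valid choice of costs must settle a very close comparison involving a very long arc.

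Let $R\ge5$, and let $h$ be the largest odd integer with $h\le R-2$. Thus $h\ge3$ and $h-1\ge R-4$. Take $H$ with $k^+=k^-=2$. Add a node $u$ and the following five arcs:
\[
\begin{array}{c|ccccc}
\text{arc}&f_1=(z_0,u)&f_1'=(u,z_1)&f_2=(z_0,u)&f_2'=(u,z_1)&f_3=(b_h,u)\\ \hline
\text{length}&2&-1&2T+1&1-2T&T
\end{array}
\]
Put $X_0=\emptyset$ and
\begin{align*}
X_1&=\{f_2'\},& X_2&=F^-\cup\{f_1,f_1',f_2'\},\\
X_3&=F^-\cup\{f_1,f_3\},& X_4&=F^+\cup\{f_1,f_2,f_2',f_3\}.
\end{align*}
To turn these sets into flows, add a new source $\sigma^*$ and a new sink $\tau^*$. For $1\le i\le4$, consider each old node $v$ and the change $\eta=\ex_{X_i}(v)-\ex_{X_{i-1}}(v)$. Add $\eta$ arcs $(v,\tau^*)$ if $\eta>0$, and $|\eta|$ arcs $(\sigma^*,v)$ if $\eta<0$. These are the arcs of \emph{stage $i$}, and they have length $8iT$. The changes vanish except as follows:
\[
\begin{array}{c|rrrrrr}
i&\sigma&\tau&z_0&z_1&b_h&u\\ \hline
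1&0&0&0&1&0&-1\\
2&2&-2&-1&1&0&0\\
3&0&0&0&-2&-1&3\\
4&-4&4&-1&1&0&0
\end{array}
\]
Call the resulting ranked network $H^*$; it has $\|H^*\|=O(tR)$. Let $F_i$ consist of $X_i$ and all arcs of stages $1,\dots,i$. Then $F_1,\dots,F_4$ are flows from $\sigma^*$ to $\tau^*$ of values $1,4,7,12$.

\begin{lemma}
\label{four}
For all large $K$, each $F_i$ is the unique shortest flow of its value in $H^*$.
\end{lemma}
\begin{proof}
We first find strict certificates in $H$, whose node set we denote by $V$. Reverse the arcs of $F^+$ and negate their lengths. By Lemma \ref{unique}, every directed cycle now has length at least $1$. Shortening every arc by $1/|V|$ therefore creates no negative cycle. The least length of a path ending at each node then defines a strict certificate $\varphi_0$ for $F^+$. In the same way we obtain a strict certificate $\psi_0$ for $F^-$.

Shift both functions to vanish at $z_0$. Their values are $O(K^{R-3})=o(T)$ as $K\to\infty$. The two arcs of $H$ from $z_0$ to $z_1$ show that $1<\psi_0(z_1)<2<\varphi_0(z_1)$.

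On $V$, define $\pi^1=0$, $\pi^2=\pi^3=\psi_0$ and $\pi^4=\varphi_0$. Put
\[
\pi^i(u)=\tfrac12\bigl(3+\pi^i(z_1)\bigr)\quad(i=1,2),\qquad
\pi^i(u)=2T+\tfrac12\pi^i(z_1)\quad(i=3,4),
\]
and $\pi^i(\tau^*)=-\pi^i(\sigma^*)=(8i+4)T$. We claim that $\pi^i(e)-\lambda(e)$ is positive on $F_i$ and negative elsewhere. For the arcs of $H$ this holds by construction.

For $i=1,2$, the quantity equals $(\pi^i(z_1)-1)/2$ on both $f_1$ and $f_1'$. This is negative for $i=1$ and positive for $i=2$. On $f_2,f_2',f_3$ it equals $-2T,2T,-T$, up to $o(T)$.

For $i=3,4$, it equals $\pi^i(z_1)/2-1$ on both $f_2$ and $f_2'$. This is negative for $i=3$ and positive for $i=4$. On $f_1,f_1',f_3$ it equals $2T,-2T,T$, up to $o(T)$.

Finally, $|\pi^i|<3T$ on $V\cup\{u\}$. So every arc $e$ at $\sigma^*$ or $\tau^*$ has $(8i+1)T<\pi^i(e)<(8i+7)T$, which is above its length if its stage is at most $i$, and below it otherwise. Thus $\pi^i$ is a strict certificate for $F_i$.
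\end{proof}

\begin{lemma}
\label{fragile}
Let $c$ be real lengths on $H^*$ under which $F_1,\dots,F_4$ are uniquely shortest, and let $\varepsilon=2t^{1-h}$. Then multiplying the length of a suitable arc by $1+\varepsilon$ or $1-\varepsilon$ destroys this property.
\end{lemma}
\begin{proof}
Normalise by a certificate for $F_1$, obtaining lengths $\bar c$. These are non-negative on $H$ and on $f_1,f_1',f_3$. Let $\psi$ and $\varphi$ be certificates for $F_2$ and $F_4$ under $\bar c$. Their restrictions to $H$ certify $F^-$ and $F^+$. Put $\Delta=\varphi(z_1)-\varphi(z_0)$.

The function $\varphi$ is non-decreasing along the blue snake, so $0\le\Delta\le L_1$ in the notation of Lemma \ref{amplify}. Since $h\ge3$, the node $a_h$ follows $z_1$ on that snake. Since $h$ is odd, we obtain
\[
\varphi(b_h)-\varphi(z_1)\ge L_h\ge t^{h-1}\Delta .
\]
The arcs $f_3$ and $f_2'$ lie in $F_4$. Hence $\varphi(u)\ge\varphi(b_h)$, and $\bar c(f_2')\le\varphi(z_1)-\varphi(u)\le-t^{h-1}\Delta$. As $f_1'$ is parallel to $f_2'$ and $\bar c(f_1')\ge0$, it follows that $c(f_1')-c(f_2')\ge t^{h-1}\Delta$. Therefore
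\[
\varepsilon|c(f_1')|\ge\Delta\qquad\text{or}\qquad\varepsilon|c(f_2')|\ge\Delta .
\]

Let $e$ be the rung and $e'$ the short arc from $z_0$ to $z_1$. Replacing $f_1,f_1'$ by $e$ in $F_2$ gives another flow of the same value. As $e\in F_4$, the increase in length is
\[
\bar c(e)-\bar c(f_1)-\bar c(f_1')\le\bar c(e)\le\Delta .
\]
Replacing $e'$ by $f_2,f_2'$ in $F_3$ also gives another flow of the same value. As $f_2,f_2'\in F_4$, the increase in length is
\[
\bar c(f_2)+\bar c(f_2')-\bar c(e')\le\varphi(f_2)+\varphi(f_2')=\Delta .
\]
If $\varepsilon|c(f_1')|\ge\Delta$, increase $c(f_1')$ by $\varepsilon|c(f_1')|$; then $F_2$ is no longer uniquely shortest. Otherwise decrease $c(f_2')$ by $\varepsilon|c(f_2')|$; then $F_3$ is no longer uniquely shortest.
\end{proof}

\begin{theorem}
\label{precision}
For all $R\ge5$ and $t\ge2$, there is an open instance of size $O(tR)$ in which no real cost function is $2t^{-(R-4)}$-robust for $\{1,4,7,12\}$. Its lists are strict and have length at most $R$, and each lecturer offers one project.
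\end{theorem}
\begin{proof}
Apply Lemma \ref{realise} to $H^*$ and the flows of Lemma \ref{four}, with $d_1=1$. This is permitted because no arc leaves $\tau^*$. A robust cost function $w$ is in particular valid, so Lemma \ref{fragile} applies to $c_w$. Multiplying all costs of the students of one arc by $1\pm\varepsilon$ multiplies the length of that arc by the same factor, and changes no other length. Hence some perturbation of relative size $\varepsilon=2t^{1-h}\le2t^{-(R-4)}$ makes $w$ invalid.
\end{proof}

Conversely, a valid integer cost function with $\max|w|\le W$ is $\varepsilon$-robust whenever $\varepsilon<1/(2nW)$, because the cost of each matching then changes by less than $1/2$. Combining this with Lemma \ref{upper} shows that the worst-case precision $\log_2(1/\varepsilon)$ needed for $\{1,4,7,12\}$ is $\Theta(R\log(n/R))$, for $R$ from $5$ up to a sufficiently small constant fraction of $n$.

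\section{Conclusion}
\label{conclusion}
The large costs that motivate the algorithms of \cite{KIMS} cannot be avoided by a better formula. For each fixed $R\ge4$, costs of linear magnitude always exist if and only if the possible quotas of the one undecided lecturer are covered by two pairs of consecutive integers. For every other fixed finite set of quotas, the worst-case magnitude is $\Theta(n^{R-2})$. The following questions remain.
\begin{enumerate}
\item For fixed $R\ge5$ and $Q=\{1,4,7,12\}$, the relative error that can be tolerated in the worst case is $\Omega(n^{-(R-1)})$ and $O(n^{-(R-4)})$. What is the correct exponent? Does a bound like that of Theorem \ref{precision} hold for every wide set?
\item Which sets that are not wide admit costs of magnitude independent of $n$?
\item Given an open instance and a set $Q$, how hard is it to compute a valid integer cost function of least magnitude?
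\end{enumerate}

\end{document}
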